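\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\zr}{z_{\mathrm{ref}}}
\newcommand{\dom}{\operatorname{dom}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\title{Convergence without an equilibrium for delayed neural fields\\ under output proportional-integral feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Keywords.} delayed neural fields, integral action, infeasible reference, variational inequality, passivity.

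\paragraph{Abstract.}
Conditions for a delayed neural field under output feedback to have an equilibrium were given in \cite{BTCA}. With integral action there is often none, for instance when the reference is out of range or the stimulation is blurred. We prove that the activity converges nonetheless, in $L^2$ and for every integral gain, to a least-squares approximation of the reference. We assume non-decreasing Lipschitz activation functions, collocated sensing and stimulation, a frequency-domain lower bound on the proportional gain, and an integrability condition that logistic activation always satisfies. For pointwise feedback and bounded activation, it suffices that an explicit spectral radius be less than one. This threshold cannot be raised if the conclusion is to hold for all delays and integral gains.

\section{Introduction}

The two-population delayed neural fields of \cite{CDPS,BTCA} are of the form
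\begin{subequations}\label{eq:z}
\begin{align}
\tau_1(r)\frac{\partial z_1}{\partial t}(r,t)&=-z_1(r,t)+S_1\Bigg(I_1^\star(r)+(Bu(t))(r)+\sum_{j=1}^2\int_\Omega w_{1j}(r,r')z_j(r',t-d_{1j}(r,r'))\dd r'\Bigg),\\
\tau_2(r)\frac{\partial z_2}{\partial t}(r,t)&=-z_2(r,t)+S_2\Bigg(I_2^\star(r)+\sum_{j=1}^2\int_\Omega w_{2j}(r,r')z_j(r',t-d_{2j}(r,r'))\dd r'\Bigg),
\end{align}
\end{subequations}
where $z_i$ is the activity of population $i$ on a compact set $\Omega\subset\R^q$ of positive measure. Throughout, $S_i:\R\to\R$ is non-decreasing and $\ell_i$-Lipschitz with $\ell_i>0$, $w_{ij}\in L^2(\Omega^2)$ and $I_i^\star\in L^2(\Omega)$. The delays $d_{ij}:\Omega^2\to[0,\bar d]$ and the time constants $\tau_i:\Omega\to[\underline\tau,\bar\tau]\subset(0,\infty)$ are measurable. The input $u(t)$ lies in a real Hilbert space $U$ and acts through a bounded linear operator $B:U\to L^2(\Omega)$. Given a reference $\zr\in L^2(\Omega)$ and gains $k_P\geq0$, $k_I>0$, the loop is closed by the collocated proportional-integral feedback
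\begin{equation}\label{eq:pi}
\dot y=B^*(z_1-\zr),\qquad u=-k_PB^*(z_1-\zr)-k_Iy.
\end{equation}
We call the feedback \emph{pointwise} if $U=L^2(\Omega)$ and $B$ is multiplication by $\sqrt\alpha$, with $\alpha:\Omega\to\R_+$ bounded and measurable. With $y=\sqrt\alpha\,y_1$, this is the controller proposed in \cite[Section 3]{BTCA}. Other choices of $B$ describe finitely many electrodes, or stimulation and measurement through a blur such as a Gaussian convolution.

The analysis of proportional feedback by Chaillet, Detorakis, Palfi and Senova \cite{CDPS} starts from an equilibrium. Brivadis, Tamekue, Chaillet and Auriol \cite{BTCA} showed that one exists whenever the $S_i$ are bounded. They also discussed the equilibria of the pointwise proportional-integral loop, and left its asymptotic behaviour open. For that loop, boundedness no longer ensures existence, because an equilibrium has to cancel the measured error with a finite input. The plain request $\zr=0$ to silence a logistic population already makes this impossible. Through a Gaussian blur it is impossible for a generic reference. We therefore ask: \emph{does the activity need an equilibrium in order to settle, and where does it go when there is none?}

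The results on integral control that we know of for related systems do not apply. The low-gain theory of \cite{LR} concerns stable linear plants with a scalar input nonlinearity. The design of \cite{GPKB} uses a slow integrator for finite-dimensional contracting networks. The infinite-dimensional theory of \cite{VB} produces an attractive equilibrium from a surjectivity condition on the steady-state input-output map, which a blur violates. The closest analogue lies in optimization, where the augmented Lagrangian method can converge without a multiplier \cite{FS}, and can even solve the closest feasible version of an infeasible problem \cite{ACT}. Those results rest on a convex dual function. None is available for \eqref{eq:z}, whose coupling is non-symmetric and delayed.

In this note, we show that no equilibrium is needed, under the conditions \eqref{H1} and (H2) below. Our starting point is the Fenchel--Young gap, which is the Lyapunov function of perturbed best-response dynamics in game theory \cite{HS}. The idea of a dissipation inequality between time derivatives comes from \cite{FoxShamma}. The same gap was recently used in \cite{GSC} to prove global stability of diagonally stable firing-rate networks in $\R^n$. Here it shows that the activity slows down. The main work is to deduce that the activity converges while the integrator diverges.

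\section{Main result}

We regard elements of $X=L^2(\Omega)^2$ as functions on $\OO=\Omega\times\{1,2\}$, and drop the population index from $\tau$, $\ell$, $S$, $w$, $d$ and $I^\star$. We identify $Bu$ with $(Bu,0)$ and $\zr$ with $(\zr,0)$, and set $|a|_\ell^2=\langle\ell^{-1}a,a\rangle$. Let $\WW z$ be the delayed integral term of \eqref{eq:z}. The Cauchy--Schwarz inequality and Fubini's theorem give
\begin{equation}\label{eq:W}
\|\WW z\|_{L^2(s,t;X)}\leq\|w\|_{L^2}\|z\|_{L^2(s-\bar d,t;X)}.
\end{equation}
By Picard iteration, any $z(0)\in X$, $y(0)\in U$ and past in $L^2(-\bar d,0;X)$ thus determine a unique solution $(z,y)\in H^1_{\mathrm{loc}}([0,\infty);X\times U)$. An equilibrium is a constant solution.

For $\omega\in\R$, let $W_\omega$ be the integral operator with kernel $w\,\ee^{-\ii\omega d}$. The condition on the proportional gain is that, for some $\mu>0$,
\begin{equation}\label{H1}
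\operatorname{Re}\langle W_\omega a,a\rangle+\mu\|a\|^2\leq|a|_\ell^2+k_P\|B^*a\|^2\qquad\text{for all }\omega\in\R,\ a\in L^2(\OO;\mathbb C).\tag{H1}
\end{equation}
Let $R_i$ be the closure of $S_i(\R)$, and set
\[
\CC=L^2(\Omega;R_1)\times L^2(\Omega;R_2),\qquad J(a)=\tfrac12\|B^*(a-\zr)\|^2,\qquad J_0=\inf_\CC J,\qquad \MM=\{a\in\CC\mid J(a)=J_0\}.
\]
Finally, let $F_i(x)=\int_0^xS_i$, let $F_i^*\geq0$ be its convex conjugate, and set $\Psi(a)=\int_\OO F^*(a)\in[0,\infty]$. The second condition is
\begin{equation}
\Psi\text{ is finite at some point of }\MM.\tag{H2}
\end{equation}
It holds for \emph{all} $B$ and $\zr$ if $S_1$ is bounded and the integrals $\int_0^\infty(\sup S_1-S_1)$ and $\int_{-\infty}^0(S_1-\inf S_1)$ are finite, as for the logistic function, $\tanh$ and saturations. Indeed, these integrals are the values of $F_1^*$ at the endpoints of $R_1$, and $L^2(\Omega;R_1)$ is weakly compact. For the second component one can take the constant $S_2(0)$.

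\begin{thm}\label{th:main}
Assume \eqref{H1}. For every $k_I>0$, every solution of \eqref{eq:z}-\eqref{eq:pi} has the following properties as $t\to\infty$.
\begin{enumerate}
\item[(i)] $\dot z(t)\to0$ and $J(z(t))\to J_0$.
\item[(ii)] If {\rm(H2)} holds, then $z(t)$ converges in $X$ to the unique $z^\star\in\MM\cap\dom\Psi$ such that
\begin{equation}\label{eq:VI}
\Psi(a)-\Psi(z^\star)\geq\langle I^\star+W_0z^\star,a-z^\star\rangle\qquad\text{for all }a\in\MM.
\end{equation}
Moreover, $\|\dot z(t)\|+\|B^*(z(t)-z^\star)\|=o(t^{-1/2})$.
\item[(iii)] If {\rm(H2)} holds, then either the closed loop has no equilibrium and $\|y(t)\|\to\infty$, or $y(t)$ converges weakly to some $y^\star$ such that $(z^\star,y^\star)$ is an equilibrium.
\end{enumerate}
\end{thm}

The limit $z^\star$ does not depend on the gains, the delays, the time constants or the initial condition. We give two consequences. For pointwise feedback, set
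\[
\gamma_1(r)=\frac{\ell_1}{1+\ell_1k_P\alpha(r)},\qquad\gamma_2(r)=\ell_2,
\]
and let $\varrho(k_P)$ be the spectral radius of the integral operator on $X$ with kernels $\gamma_i(r)|w_{ij}(r,r')|$. Let $\Pi$ be the projection of $\R$ onto $R_1$, and let $\Omega_+=\{\alpha>0\}$.

\begin{cor}\label{cor:point}
Let the feedback be pointwise.
\begin{enumerate}
\item[(a)] Suppose that $\varrho(k_P)<1$ and that $S_1$ is bounded, linear or a ReLU. For all $k_I>0$, delays, references and initial conditions, $z(t)$ converges in $X$. Its limit is the unique $z^\star$ such that $z_1^\star=\Pi\zr$ on $\Omega_+$ and $z^\star=S(I^\star+W_0z^\star)$ on the rest of $\OO$.
\item[(b)] Suppose that $\varrho(k_P)>1$, $I^\star=0$ and $\zr=0$. There are $k_I>0$, bounded delays $d_{ij}$ and linear $S_i$ with slopes in $(0,\ell_i)$ for which some solution has non-constant periodic activity. If $w$ is bounded, the $S_i$ can be replaced by saturations.
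\item[(c)] If $\alpha>0$ almost everywhere and $\ell_2\|w_{22}\|_{L^2}<1$, then $\varrho(k_P)<1$ for all large $k_P$.
\end{enumerate}
\end{cor}

The inequality in (c) is a weak self-coupling condition on the unstimulated population, of the kind used in \cite{CDPS}. The second consequence applies to a Gaussian blur of any width.

\begin{cor}\label{cor:blur}
Suppose that $B^*$ is injective on $L^2(\Omega)$ and that $\ell_2\|w_{22}\|_{L^2}<1$. Let $d_{ij}(r,r')=d_{ij}^0+d_{ij}^1|r-r'|$ with non-negative constants, where $d_{ij}^1=0$ if $q=1$. There is $k^\star$ such that $z_1(t)\to\zr$ in $L^2(\Omega)$ for all $k_P\geq k^\star$, all $k_I>0$, all initial conditions and all references with $\int_\Omega F_1^*(\zr)<\infty$. Yet if $B$ is compact and $S_1$ is not constant, the references for which an equilibrium exists form a meagre subset of $L^2(\Omega;R_1)$.
\end{cor}

For a logistic $S_1$, this covers every measurable pattern $\zr:\Omega\to[0,1]$.

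\medskip
To prove Theorem~\ref{th:main}, we first rewrite the closed loop. Define the gaps
\[
g(x,s)=F(x)+F^*(s)-xs\quad(x,s\in\R),\qquad G(x,a)=\int_\OO g(x,a)\quad(x,a\in X).
\]
The function $F^*(s)-s^2/(2\ell)$ is convex, and $x\in\partial F^*(s)$ if and only if $s=S(x)$. Hence
\begin{equation}\label{eq:gap}
g(x,s)\geq\frac{(S(x)-s)^2}{2\ell},\qquad
(x-x')(S(x)-S(x'))=g(x,S(x'))+g(x',S(x))\geq\frac{(S(x)-S(x'))^2}{\ell}.
\end{equation}
The set $\dom\Psi$ is contained in $\CC$, and truncation to $[S(-n),S(n)]$ shows that it is dense in $\CC$.

Fix a solution, and let $C$ denote constants that may depend on it but not on time. Let $x=I^\star+\WW z+Bu$ be the argument of $S$. After shifting the origin of time by $\bar d$, we have $z\in H^1_{\mathrm{loc}}([-\bar d,\infty);X)$. Since $\WW$ commutes with time differentiation, $x\in H^1_{\mathrm{loc}}([0,\infty);X)$. As $z$ need not lie in $\CC$, we work with the function $v$ defined by
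\[
\tau\dot v=-v+S(x)\ \text{ for }t\geq0,\qquad v=S(x(0))\ \text{ on }[-\bar d,0].
\]
Then $v(t)\in\CC$, and $\zeta=z-v$ satisfies $\zeta(t)=\ee^{-t/\tau}\zeta(0)$ for $t\geq0$. Set
\begin{gather*}
K=BB^*,\qquad A=k_PK-W_0,\qquad b=I^\star+k_PK\zr,\\
\eta=y+B^*\tau\zeta,\qquad f=\WW\zeta-k_PK\zeta+k_IK\tau\zeta.
\end{gather*}
We obtain $\dot\eta=B^*(v-\zr)$ and
\begin{align}
x&=b-Av-k_IB\eta+\delta,&\delta&:=\WW v-W_0v+f,\label{eq:x}\\
\dot x&=\nu-k_I\nabla J(v),&\nu&:=\WW\dot v-k_PK\dot v+\dot f.\label{eq:xdot}
\end{align}
The energy that we use refers to no equilibrium:
\[
E=V+k_I\tilde J+m,\qquad V=\int_\OO\frac{g(x,v)}{\tau},\qquad\tilde J=J(v)-J_0,\qquad m(t)=\ee^{-2t/\bar\tau}+\int_{t-\bar d}^t\|\dot v\|^2.
\]
Its three terms are non-negative, and $V(0)=0$. From \eqref{eq:W}, \eqref{eq:gap} and the bound $\|(\WW v-W_0v)(t)\|\leq\|w\|_{L^2}\int_{t-\bar d}^t\|\dot v\|$, we get
\begin{equation}\label{eq:small}
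\|\dot v(t)\|^2\leq CV(t),\qquad\|\delta(t)\|^2+\int_t^\infty\|\dot f\|^2\leq Cm(t).
\end{equation}
At $\omega=0$, \eqref{H1} reads
\begin{equation}\label{eq:coer}
|a|_\ell^2+\langle Aa,a\rangle\geq\mu\|a\|^2.
\end{equation}
We fix $\theta\in(0,1)$ such that $\theta|a|_\ell^2\leq\frac\mu4\|a\|^2$ on $X$. The proof rests on three lemmas, all of which assume \eqref{H1}.

\begin{lem}\label{lem:energy}
For $0\leq s\leq t$,
\begin{equation}\label{eq:E}
E(t)+\int_s^\infty\big(V+m+\|\nu\|^2\big)\leq CE(s).
\end{equation}
Moreover, $E(t)\to0$.
\end{lem}

\begin{proof}
At almost every point of $\OO$, $x$ is locally absolutely continuous in time and $v$ is $C^1$. On a bounded time interval, $v$ stays in some set $S([-M,M])$, on which $F^*$ is $M$-Lipschitz. So $F^*(v)$ is locally Lipschitz in time. By the subgradient inequality, its derivative, where it exists, equals $x'\dot v$ for any $x'$ with $S(x')=v$. Using \eqref{eq:gap},
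\[
\frac{\dd}{\dd t}\frac{g(x,v)}{\tau}=\dot v\dot x-\frac{(x-x')(S(x)-S(x'))}{\tau^2}\leq\dot v\dot x-(1-\theta)\frac{\dot v^2}{\ell}-\theta\frac{g(x,v)}{\tau^2}.
\]
We integrate over $\OO\times[s,t]$ and insert \eqref{eq:xdot}:
\[
(V+k_I\tilde J)(t)+\frac{\theta}{\bar\tau}\int_s^tV\leq(V+k_I\tilde J)(s)+\int_s^t\Big(\langle\dot v,\nu\rangle-|\dot v|_\ell^2+\frac\mu4\|\dot v\|^2\Big).
\]
On $[s,t]$, split $\WW\dot v=\WW(1_{[s,t]}\dot v)+\WW(1_{[s-\bar d,s]}\dot v)$. The operator $\WW$ is the Fourier multiplier in time with symbol $W_\omega$, so Plancherel's theorem and \eqref{H1} give
\[
\int_s^t\Big(\langle\dot v,\WW(1_{[s,t]}\dot v)\rangle-k_P\|B^*\dot v\|^2-|\dot v|_\ell^2\Big)\leq-\mu\int_s^t\|\dot v\|^2.
\]
The remaining part of $\nu$ is $\WW(1_{[s-\bar d,s]}\dot v)+\dot f$. Its squared norm in $L^2(s,t;X)$ is at most $Cm(s)$. By Young's inequality,
\[
(V+k_I\tilde J)(t)+\int_s^t\Big(\frac{\theta}{\bar\tau}V+\frac\mu2\|\dot v\|^2\Big)\leq CE(s).
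\]
Each of $m(t)$, $\int_s^\infty m$ and $\int_s^\infty\|\nu\|^2$ is at most $Cm(s)+C\int_s^\infty\|\dot v\|^2$. This proves \eqref{eq:E}.

Now let $a\in\dom\Psi$. The map $G(\cdot,a)$ is $C^1$ on $X$ with gradient $S(\cdot)-a$, so
\begin{equation}\label{eq:Gdot}
\frac{\dd}{\dd t}G(x,a)=\big\langle v-a+\tau\dot v,\ \nu-k_I\nabla J(v)\big\rangle.
\end{equation}
By \eqref{eq:E}, $\nabla J(v)$ is bounded and $\dot v,\nu\in L^2(0,\infty;X)$. In particular $\|v(t)\|=o(\sqrt t)$ and $\int_0^T(\|\dot v\|+\|\nu\|)=O(\sqrt T)$. Since $G\geq0$ and $\langle v-a,\nabla J(v)\rangle\geq J(v)-J(a)$, integrating \eqref{eq:Gdot} gives
\[
\int_0^T\big(J(v)-J(a)\big)\leq o(T).
\]
By density, $J(a)$ can be taken arbitrarily close to $J_0$, so $\int_0^T\tilde J=o(T)$. Then \eqref{eq:E} yields $TE(T)\leq C\int_0^TE=o(T)$.
\end{proof}

We now assume (H2) and construct $z^\star$. We use the Lions--Stampacchia theorem in the following form: if $L$ is a bounded coercive linear operator on $X$ and $\Theta$ is proper, convex and lower semicontinuous, then $b-La\in\partial\Theta(a)$ has exactly one solution. (The map $a\mapsto\operatorname{prox}_{s\Theta}(a-s(La-b))$ is a contraction for small $s>0$.) Take $L=\ell^{-1}+A$, which is coercive by \eqref{eq:coer}. Take $\Theta=\Psi-\frac12|\cdot|_\ell^2$ on the closed convex set $\MM$, and $\Theta=\infty$ elsewhere. Since $B^*$ is constant on $\MM$, the inclusion is equivalent to \eqref{eq:VI}. So $z^\star$ exists and is unique. The inclusion also says that the convex lower semicontinuous function
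\[
h(a)=\Psi(a)-\Psi(z^\star)-\tfrac12|a-z^\star|_\ell^2+\langle Az^\star-b,a-z^\star\rangle
\]
is non-negative on $\MM$. Set
\[
e=v-z^\star,\qquad D=G(x,z^\star),\qquad\varepsilon=B^*(z^\star-\zr),\qquad\xi(t)=\eta(t)-t\varepsilon.
\]
Thus $\xi$ is the integrator with its linear drift removed. As $z^\star$ minimizes $J$ on $\CC$,
\begin{equation}\label{eq:J}
\dot\xi=B^*e,\qquad\langle\varepsilon,B^*e\rangle\geq0,\qquad\tilde J=\langle\varepsilon,B^*e\rangle+\tfrac12\|B^*e\|^2.
\end{equation}

\begin{lem}\label{lem:mean}
Under {\rm(H2)},
\begin{equation}\label{eq:key}
\theta D+\frac\mu2\|e\|^2+k_I\langle\xi,\dot\xi\rangle\leq o(1)\qquad\text{as }t\to\infty,
\end{equation}
and consequently
\begin{equation}\label{eq:mean}
\|\xi(T)\|^2+\int_0^T\big(D+\|e\|^2\big)=o(T).
\end{equation}
\end{lem}

\begin{proof}
Insert \eqref{eq:x} into the identity $D-G(x,v)=\Psi(z^\star)-\Psi(v)+\langle x,e\rangle$. This gives
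\[
D+h(v)+\tfrac12|e|_\ell^2+\langle Ae,e\rangle+k_I\langle\eta,B^*e\rangle=G(x,v)+\langle\delta,e\rangle.
\]
By \eqref{eq:J}, $\langle\eta,B^*e\rangle\geq\langle\xi,\dot\xi\rangle$. By \eqref{eq:gap},
\[
(1-\theta)D\geq\frac{1-\theta}2|e+\tau\dot v|_\ell^2\geq\frac12|e|_\ell^2-\frac\mu8\|e\|^2-C\|e\|\|\dot v\|.
\]
Using \eqref{eq:coer}, \eqref{eq:small} and Young's inequality, we obtain
\[
\theta D+\frac\mu2\|e\|^2+k_I\langle\xi,\dot\xi\rangle\leq CE-\tilde h(v),\qquad\tilde h(a):=h(a)+\frac\mu4\|a-z^\star\|^2.
\]
The function $\tilde h$ is strongly convex and lower semicontinuous. Suppose that $\tilde h(v(t_n))\leq-c<0$ along a sequence $t_n\to\infty$. Then $v(t_n)$ is bounded, and it has a weak cluster point $a\in\CC$ with $\tilde h(a)\leq-c$. Since $J(v(t_n))\to J_0$, we have $a\in\MM$. This contradicts $h\geq0$ on $\MM$. Together with $E\to0$, this proves \eqref{eq:key}, and \eqref{eq:mean} follows by integration.
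\end{proof}

So far $e$ tends to zero only on average. To conclude from \eqref{eq:key}, we need $\dot\xi$ to decay fast enough to offset the growth of $\xi$.

\begin{lem}\label{lem:rate}
Under {\rm(H2)}, $E(t)=o(1/t)$.
\end{lem}

\begin{proof}
Let $P=D+k_I\langle B\varepsilon,\tau e\rangle$. We have $\nabla J(v)=B\varepsilon+Ke$, so \eqref{eq:Gdot} and \eqref{eq:J} give
\[
\dot P=\langle e+\tau\dot v,\nu\rangle-k_I\tilde J-\frac{k_I}2\|B^*e\|^2-k_I\langle B^*\tau\dot v,B^*e\rangle.
\]
Hence
\begin{equation}\label{eq:P}
\dot P+k_I\tilde J\leq\|e\|\|\nu\|+C\big(V+\|\nu\|^2\big).
\end{equation}
By \eqref{eq:mean}, $\int_0^{4T}|P|=o(T)$. We can therefore choose $s\in[T,2T]$ and $t\in[3T,4T]$ such that $P(s)$ and $P(t)$ tend to zero as $T\to\infty$. Integrate \eqref{eq:P} over $[s,t]$. By \eqref{eq:mean} and \eqref{eq:E},
\[
\int_T^{4T}\|e\|\|\nu\|\leq o(\sqrt T)\sqrt{E(T)},\qquad\int_T^\infty\big(V+m+\|\nu\|^2\big)\leq CE(T)=o(1).
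\]
Setting $N(T)=TE(T)$ and using \eqref{eq:E} once more, we find
\[
N(4T)\leq C\int_{2T}^{3T}E\leq o(1)\Big(1+\sqrt{N(T)}\Big).
\]
For large $T$ this implies $N(4T)\leq\max\{1,N(T)\}$. As $N$ is bounded on bounded intervals, it is bounded. The same inequality then gives $N(T)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $\zeta$ and $\dot\zeta$ decay exponentially, we may argue on $(v,\eta)$ in place of $(z,y)$. Item (i) follows from Lemma~\ref{lem:energy} and \eqref{eq:small}.

Under (H2), Lemma~\ref{lem:rate}, \eqref{eq:small} and \eqref{eq:J} give $\|\dot v\|+\|B^*e\|=o(t^{-1/2})$. As $\|\xi\|=o(t^{1/2})$, we get $\langle\xi,\dot\xi\rangle\to0$. Then \eqref{eq:key} shows that $e\to0$ and $D\to0$. This proves (ii).

For (iii), let $(\bar z,\bar y)$ be any equilibrium. Then $\bar z\in\CC$, $J(\bar z)=0$ and $I^\star+W_0\bar z-k_IB\bar y\in\partial\Psi(\bar z)$. So $\bar z$ solves \eqref{eq:VI}, and $\bar z=z^\star$. The equilibria thus form a set $\{z^\star\}\times Y$.

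Suppose that $\eta(t_n)\rightharpoonup\bar y$ with $t_n\to\infty$. Since $\eta(t)/t\to\varepsilon$, we have $\varepsilon=0$. By \eqref{eq:x}, $x(t_n)\rightharpoonup\bar x:=b-Az^\star-k_IB\bar y$. Since $D\to0$ and $G(\cdot,z^\star)$ is convex and continuous, $G(\bar x,z^\star)=0$. Hence $z^\star=S(\bar x)$ and $\bar y\in Y$. In particular, $\|\eta(t)\|\to\infty$ if $Y$ is empty.

Otherwise $\varepsilon=0$. Take any $\bar y\in Y$, define $\bar x$ as above, and set
\[
\rho=S(x)-z^\star=e+\tau\dot v,\qquad\chi=\eta-\bar y+B^*\tau e.
\]
Then $\dot\chi=B^*\rho$, $\|B^*\rho\|^2\leq CE$, and
\[
x-\bar x=-A\rho-k_IB\chi+k_IK\tau e+A\tau\dot v+\delta.
\]
By \eqref{eq:gap}, $|\rho|_\ell^2\leq\langle\rho,x-\bar x\rangle$. With \eqref{eq:coer} and Young's inequality, this yields
\[
\frac\mu2\|e\|^2+k_I\langle\chi,\dot\chi\rangle\leq CE.
\]
Here $P=D\geq0$, so \eqref{eq:P} and \eqref{eq:E} give $\int_0^TE\leq C+C\|e\|_{L^2(0,T;X)}$. The last two inequalities imply that $e\in L^2(0,\infty;X)$ and $E\in L^1(0,\infty)$. The derivative of $\|\chi\|^2$ is thus bounded above by an integrable function, so $\|\chi\|$ converges.

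We have shown that $\|\eta(t)-\bar y\|$ converges for each $\bar y\in Y$, and that all weak cluster points of $\eta$ lie in $Y$. By Opial's lemma, these two properties imply that $\eta$ converges weakly to a point of $Y$.
\end{proof}

The proof is unchanged if the Lebesgue measure on $\OO$ is multiplied by a weight $p$ with $p,1/p\in L^\infty$, provided that all inner products, adjoints and integral functionals are computed with this weight. For pointwise feedback we put the weight $p_1$ on $U$ as well. Then $B^*=\sqrt\alpha$ still holds, and the closed loop is the same.

\begin{proof}[Proof of Corollary~\ref{cor:point}]
In this proof $r,r'$ range over $\OO$. Let $\Gamma$ be the operator with kernel $\kappa(r,r')=\sqrt{\gamma(r)\gamma(r')}\,|w(r,r')|$. By similarity, its spectral radius is $\varrho(k_P)$.

(a) We first find a weight for which \eqref{H1} holds. Fix $\lambda\in(\varrho(k_P),1)$, and set
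\[
\phi_0(r)=1+\|\kappa(r,\cdot)\|,\quad\psi_0(r)=1+\|\kappa(\cdot,r)\|,\quad\phi=\sum_{n\geq0}\lambda^{-n}\Gamma^n\phi_0,\quad\psi=\sum_{n\geq0}\lambda^{-n}(\Gamma^*)^n\psi_0.
\]
Then $\Gamma\phi\leq\lambda\phi$ and $\Gamma^*\psi\leq\lambda\psi$. Let $p=\psi/\phi$ and $\kappa_p(r,r')=\kappa(r,r')\sqrt{p(r)/p(r')}$. By Schur's test, the operator with kernel $\kappa_p$ has norm at most $\lambda$. Since $\phi\geq\phi_0$ and $\psi\geq\psi_0$, the Cauchy--Schwarz inequality gives $\|\kappa_p\|_{L^2}^2\leq\|\phi\|\|\psi\|$.

Let $p^M$ be the truncation of $p$ to $[1/M,M]$. Then $\kappa_{p^M}\leq\max\{\kappa,\kappa_p\}$, so $\kappa_{p^M}\to\kappa_p$ in $L^2$. For large $M$, the operator $\Gamma$ therefore has norm $\lambda'<1$ in the space weighted by $p^M$. In that space, the right-hand side of \eqref{H1} is $\|\gamma^{-1/2}a\|^2$, while $|\langle W_\omega a,a\rangle|\leq\lambda'\|\gamma^{-1/2}a\|^2$. So \eqref{H1} holds for all delays. We keep this weight for the rest of (a).

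We have $\frac12\|\sqrt\alpha\,(v_1-\Pi\zr)\|^2\leq\tilde J\to0$, so $v_1\to\Pi\zr$ in measure on $\Omega_+$. If $S_1$ is bounded, the convergence holds in $L^2(\Omega_+)$. If $S_1$ is linear or a ReLU, the point $(\Pi\zr,S_2(0))$ satisfies (H2), and the same conclusion follows from Theorem~\ref{th:main}(ii).

Let $Q$ be multiplication by the indicator of $\OO\setminus(\Omega_+\times\{1\})$, and let $\sigma=S(x)=v+o(1)$. Then $\sigma-Q\sigma$ converges. Since $QB=0$, \eqref{eq:x} gives $Qx=Q(I^\star+W_0\sigma)+o(1)$. For $\Delta=Q(\sigma(t)-\sigma(t'))$, it follows from \eqref{eq:coer} and \eqref{eq:gap} that
\[
\mu\|\Delta\|^2\leq|\Delta|_\ell^2-\langle W_0\Delta,\Delta\rangle\leq\langle x(t)-x(t')-W_0\Delta,\Delta\rangle\leq o(1)\|\Delta\|\qquad\text{as }t,t'\to\infty.
\]
So $\sigma$ converges, and hence so does $z$. The limit satisfies the stated equations. The same estimate, applied to two solutions of these equations, proves uniqueness.

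(b) Take $S(x)=\vartheta\ell x$ with $\vartheta\in[0,1]$, and $k_I=\omega^2$. Extend $\alpha$ by zero to the second population. For $\omega>0$, the pair $z=a\ee^{\ii\omega t}$, $y=B^*z/(\ii\omega)$ is a complex solution if and only if
\[
a=c\,W_\omega a,\qquad c=\frac{\vartheta\ell}{1+\ii\omega\tau+\vartheta\ell\alpha(k_P-\ii\omega)}.
\]
The spectral radius is continuous on compact operators, so that of the kernel $|c(r)w(r,r')|$ is continuous in $(\vartheta,\omega)$. It vanishes for $\vartheta=0$ and equals $\varrho(k_P)>1$ at $(1,0)$. It thus equals $1$ for some $\omega>0$ and $\vartheta\in(0,1)$. By the Krein--Rutman theorem, this positive compact operator has a non-zero fixed point $a\geq0$.

Choose measurable delays in $[0,2\pi/\omega)$ such that $c\,w\,\ee^{-\ii\omega d}=|cw|$. Taking real parts gives a solution with $z=a\cos\omega t$. If $w$ is bounded, so are $a$ and $x=(z+\tau\dot z)/(\vartheta\ell)$. We may then saturate $S$ outside the range of $x$.

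(c) By dominated convergence, $\varrho(k_P)\leq\|\kappa\|_{L^2}\to\ell_2\|w_{22}\|_{L^2}$ as $k_P\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blur}]
We first show that $\{W_\omega\mid\omega\in\R\}$ is relatively compact in operator norm. Its block $T_\omega$ of index $(i,j)$ is continuous in $\omega$, and it is periodic or constant if $d_{ij}^1=0$. Otherwise $q\geq2$, and
\[
\|T_\omega\|^4\leq\operatorname{tr}\big((T_\omega T_\omega^*)^2\big)=\int_{\Omega^4}w_{ij}(r_1,r_2)w_{ij}(r_3,r_2)w_{ij}(r_3,r_4)w_{ij}(r_1,r_4)\,\ee^{-\ii\omega d_{ij}^1\varphi},
\]
where $\varphi=|r_1-r_2|-|r_3-r_2|+|r_3-r_4|-|r_1-r_4|$. The amplitude is integrable. The phase is analytic and non-constant on the complement in $\R^{4q}$ of four subspaces of codimension $q$, which is connected. So $\nabla\varphi\neq0$ almost everywhere, and $\varphi$ pushes integrable densities forward to integrable densities. By the Riemann--Lebesgue lemma, $\|T_\omega\|\to0$ as $|\omega|\to\infty$. Relative compactness follows.

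Suppose that \eqref{H1} fails for every $k_P$. There are then unit vectors $a^n$ and frequencies $\omega_n$ with
\[
|a^n|_\ell^2+n\|B^*a^n\|^2\leq\operatorname{Re}\langle W_{\omega_n}a^n,a^n\rangle+1/n.
\]
Along a subsequence, $a^n\rightharpoonup a$, $|a^n|_\ell^2\to s>0$, and $W_{\omega_n}$ converges in norm to a compact operator. Since $B^*a=0$, we have $a_1=0$. Passing to the limit gives $s\leq\|w_{22}\|_{L^2}\|a_2\|^2\leq\ell_2\|w_{22}\|_{L^2}\,s$, a contradiction. So \eqref{H1} holds for some gain $k^\star$, and hence for all larger ones. If $\int_\Omega F_1^*(\zr)<\infty$, then $\MM=\{\zr\}\times L^2(\Omega;R_2)$ and (H2) holds, so Theorem~\ref{th:main} applies.

Finally, an equilibrium $(\bar z,\bar y)$ satisfies $\zr=\bar z_1=S_1(I_1^\star+(W_0\bar z)_1-k_IB\bar y)$. If $B$ is compact, these references lie in a countable union of compact sets. Since $R_1$ is a non-degenerate interval, compact subsets of $L^2(\Omega;R_1)$ have empty relative interior.
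\end{proof}

\section{Remarks}

The exponent $1/2$ in Theorem~\ref{th:main} is optimal, and no universal algebraic rate holds for $\|z-z^\star\|$. Take $\Omega=[0,1]$, $w=0$, $I^\star=0$, $\tau=k_P=k_I=1$ and $\zr=1/2$. Let $S_1$ be the identity saturated at $\pm1$, and use pointwise feedback with $\alpha(r)=r^n$, $n\geq1$. Starting from $z(0)=0$ and $y(0)=\sqrt\alpha/2$, we have $x_1(0)=0$ and $\dot x_1=-\alpha(S_1(x_1)-1/2)$. Hence $z_1\leq x_1=(1-\ee^{-\alpha t})/2$. For $t\geq1$ and some $c>0$, this gives
\[
\|B^*(z(t)-z^\star)\|^2\geq c\,t^{-1-1/n},\qquad\|z(t)-z^\star\|^2\geq c\,t^{-1/n}.
\]
An equilibrium would require $\sqrt\alpha\,y=-1/2$, which has no solution in $L^2$, although $\zr\in S_1(L^2(\Omega))$. So the existence statement for integral feedback in \cite[Section 3]{BTCA} needs a further condition on $\alpha$, such as a positive lower bound.

\medskip
Corollary~\ref{cor:point} does not need (H2) when $S_1$ is bounded. For general $B$, however, (H2) cannot be dropped, even for a bounded $S_1$. Take $\Omega=[0,2]$, $w=0$, $I^\star=0$, $\tau=k_I=1$, $k_P=0$, zero initial data, and
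\[
\zr=1_{[1,2]},\qquad S_1(x)=\operatorname{sign}(x)\big(1-(1+|x|)^{-1/2}\big).
\]
For every $B$, condition \eqref{H1} holds, $J_0=0$ and $\dot x_1=-K(z_1-\zr)$. Let $H_n$ be the space of functions supported in $[0,1]$ and constant on dyadic intervals of length $2^{-n}$. Let $Q_n$ be the orthogonal projection onto $H_n$, and let $\rho_n\in H_n$ be the $n$-th Rademacher function. Choose disjoint intervals $\Omega_n\subset[1,2]$ and numbers $c_n\in(0,1)$ with $|\Omega_n|(1-S_1(1/c_n))>c_n$. This is possible because $1-S_1(1/c)\sim\sqrt c$ as $c\to0$. Set
\[
\beta_n=1_{\Omega_n}+c_n\rho_n,\qquad K=\sum_{n\geq1}\big(\epsilon_n\langle\beta_n,\cdot\rangle\beta_n+\epsilon_n'Q_n\big),\qquad B=K^{1/2},
\]
with positive summable coefficients chosen inductively as follows.

Truncate the sum just after the term in $\epsilon_n$. Then $x_1(t)$ equals a constant $s(t)$ on $\Omega_n$, and its restriction to $[0,1]$ lies in $c_ns(t)\rho_n+H_{n-1}$. By Theorem~\ref{th:main}(i), $\langle\beta_n,S_1(x_1)-\zr\rangle\to0$. So $|\Omega_n|(1-S_1(s(t)))\leq c_n+o(1)$, and $c_ns(t)>1$ for large $t$. Then $|x_1|\geq1$ on at least half of $[0,1]$. Since $z_1-S_1(x_1)\to0$, there is $t_n\geq n$ with
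\[
\|z_1(t_n)\|_{L^2(0,1)}>S_1(1)/2.
\]
Solutions on $[0,t_n]$ depend continuously on $K$, so this inequality persists if all later coefficients are small enough. For the full sum, Theorem~\ref{th:main}(i) gives $Q_nz_1(t)\to0$ for every $n$. Thus $z_1(t)$ tends weakly to zero in $L^2(0,1)$ but has no strong limit.

\medskip
Theorem~\ref{th:main} concerns the activity, and item (iii) shows what its convergence costs. Without an equilibrium, $\|u(t)\|\to\infty$. More precisely, \eqref{eq:mean} gives $u(t)=-k_It\,B^*(z^\star-\zr)+o(\sqrt t)$, so an implementation has to limit the integrator eventually. We have not treated such anti-windup modifications, delays in the controller itself, or sensors that are not collocated with the actuators. Corollary~\ref{cor:point} also leaves the borderline case $\varrho(k_P)=1$ undecided.

\end{document}
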